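# Melting of Marginal States in the Sherrington-Kirkpatrick Glass at Low Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller, Leuzzi and Crisanti found that the uncorrelated marginal states of the Sherrington-Kirkpatrick model have susceptibility $T/2$ at low temperature, whatever their energy. We ask what singles out this value, and whether the spin dynamics detects it. We consider configurations with regular local fields, meaning roughly a gap of order $T\ln(1/T)$ and no pseudogap above it. We let $N\to\infty$ and then $T\to0$, and discard an exponentially small fraction of configurations. The neighborhood of each remaining configuration is governed by one number $x$, its total flip rate in units of $NT^2/8$. The nearby Thouless-Anderson-Palmer solutions are the roots of $w=xe^w$, where $w$ is the susceptibility in units of $T/2$, and marginality forces $w=1$. Glauber dynamics obeys $\dot w=xe^w-w$, the equation of a thermal explosion. For $x>1/e$ the configuration melts after an explicit finite time. For $x<1/e$ its lifetime is the exponential of the barrier between minimum and saddle, with matching upper and lower bounds on the exponent. We also prove that a typical sample contains exponentially many such configurations on both sides of the threshold.

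## I. Introduction

The metastable states of a mean field glass are usually defined as local minima of the Thouless-Anderson-Palmer (TAP) free energy [2]. In the Sherrington-Kirkpatrick (SK) model the most numerous ones are believed to be marginal: a minimum and a saddle of index one nearly coincide, and the Hessian has one soft mode [3–6]. The definition is static. It does not say how long a system of spins stays in such a state.

Müller, Leuzzi and Crisanti [1] analyzed these states at low temperature with the two-group Ansatz. In the annealed regime they found an almost hard gap of order $T\ln(1/T)$ in the local fields, and no linear pseudogap. They also found that the susceptibility $\chi=\beta(1-Q)$ approaches $T/2$ at every energy, which they noted with surprise. They left the dynamics open, but suggested that the soft mode hardly shortens the lifetime, since following it seems to require a concerted flip of many spins.

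We ask whether the value $T/2$ has a dynamical meaning. It turns out to be an ignition point. Each thermally flipped spin raises the average flip rate of the others, and the return of flipped spins can balance this feedback only up to $\chi=T/2$.

Barriers in the SK model have been studied by numerics, scaling arguments and instanton equations [7,8]. The rigorous results known to us give unmatched bounds. Ben Arous and Jagannath derived slow mixing from overlap barriers [9]. Closest to our work, Sellke [10] showed that the gapped configurations of Refs. [11,12] are exponential bottlenecks at sufficiently low temperature. From an equilibrium start, the relaxation time lies between two different stretched exponentials [13]. These works do not give the exponent of the lifetime of a state, or the temperature at which it stops being a trap. We determine both, to leading order at low temperature, for almost all configurations with regular local fields.

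The sections are arranged as follows. Section II defines the regular configurations, and Sec. III presents a simple model that predicts the results. Section IV states the estimates on which the proofs rest. We determine the TAP solutions in Sec. V and the dynamics in Sec. VI. Section VII passes to a typical sample and gives the melting temperature. Sections VIII and IX contain a discussion and a summary, and two appendices supply the Gaussian computations.

## II. Classification of low temperature states

### A. The model

The Hamiltonian is $\mathcal H(s)=-\sum_{i<j}J_{ij}s_is_j$. The $J_{ij}=J_{ji}$ are independent centered Gaussians of variance $1/N$, and $J_{ii}=0$. Under Glauber dynamics each spin is resampled at rate one from its conditional Gibbs law at temperature $T=1/\beta$. For a configuration $\sigma$, put
$$h_i=\sigma_i\sum_jJ_{ij}\sigma_j,\qquad r_i=\frac1{1+e^{2\beta h_i}},\qquad n=\frac{NT^2}8,\qquad x=\frac1n\sum_ir_i .\tag{1}$$
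Thus $r_i$ is the flip rate of spin $i$ in $\sigma$. We write $L=\ln(1/T)$.

### B. Regular configurations

Fix $X\ge10$. We call the field vector $h$, and the configuration $\sigma$, *regular* if:

- **(R1)** $1/X\le x\le X$ and $\sum_ir_i^2\le T^{1/2}n$.
- **(R2)** $\sum_ih_i^2\le XN$ and $\sum_i(|h_i|-\sqrt\beta)_+^2\le XNT$.
- **(R3)** $\#\{i:0\le h_i\le t\}\ge tN/X$ for $TL^2\le t\le1/X$.

Condition (R1) says that the total flip rate has order $NT^2$ and is shared among many spins. This happens when a positive density of fields sets in above a gap of about $TL/2$. Condition (R2) follows from a bounded fourth moment, and (R3) excludes a pseudogap. These are the features found in Ref. [1].

Fix also $W\ge2X$ and $\varepsilon>0$. We say that a statement holds for *almost all regular configurations* if the following is true for all sufficiently small $T$ and all $N\ge N_0(T)$. For every $\sigma$ and every regular $h$, the statement has probability at least $1-e^{-Tn}$, conditionally on the fields of $\sigma$ being $h$.

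Positive constants $C,c$ depend on $X$ and $W$, while $C_0,c_0,\rho_0$ depend on $X$ only. The symbol $o(1)$ refers to $T\to0$, uniformly in $N\ge N_0(T)$ and in $h$. Euclidean and $\ell^1$ norms are written $|y|$ and $|y|_1$. Table I summarizes the results.

| | $x<1/e$ | $x\to1/e$ | $x>1/e$ |
|---|---|---|---|
| Nearby TAP solutions | one minimum, one saddle | all marginal ones lie here | none |
| Susceptibility | $w_\pm T/2$ | $T/2$ | – |
| Lifetime | $e^{n(\Delta(x)+o(1))}$ | $e^{o(n)}$ | finite |

*Table I. The three regimes, for almost all regular configurations. The quantities $w_\pm$ and $\Delta$ are defined in Sec. III.*

## III. A simple model for the value $T/2$

The argument of this section is heuristic, and later sections use only its definitions.

Suppose that $k=wn$ spins have been flipped away from $\sigma$. They shift each field by a roughly Gaussian amount of variance $4k/N$. This multiplies $r_i$ by $e^{g_i}$, where $g_i$ has variance $16\beta^2k/N=2w$. The mean factor is $e^w$. Flipped spins return at rate close to one, so
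$$\dot w=xe^w-w .\tag{2}$$
This is the equation of Semenov's theory of thermal explosions [14]. The logarithm of the ratio of loss to gain is the derivative of
$$U_x(w)=w\ln(w/x)-w-w^2/2 .\tag{3}$$

For $x<1/e$ the equation $w=xe^w$ has two roots $w_-<1<w_+$, a minimum and a maximum of $U_x$. For $x>1/e$ it has none, and the solution of Eq. (2) starting from $0$ blows up. The barrier and the blow-up time are
$$\Delta(x)=U_x(w_+)-U_x(w_-),\qquad t_*(x)=\int_0^\infty\frac{dw}{xe^w-w}.\tag{4}$$
We set $\Delta(x)=0$ for $x\ge1/e$. On the two sides of the threshold,
$$\Delta(x)\sim\tfrac{4\sqrt2}3(1-ex)^{3/2},\qquad t_*(x)\sim\pi\sqrt2\,(ex-1)^{-1/2}.$$

A small fraction $wn/N$ of thermally flipped spins gives $1-Q\approx4wn/N$, that is, $\chi\approx wT/2$. The roots merge at $w=1$, whatever the distribution of the fields.

The gap in this argument is that the couplings are correlated with $\sigma$, and the dynamics selects the flipped set. We close it with estimates that hold for all flipped sets at once.

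## IV. The neighborhood of a regular configuration

By gauge invariance we take $\sigma=(1,\dots,1)$. Write magnetizations as $m_i=1-2p_i$, and let
$$\mathcal P=\Big\{p\in[0,1]^N:\sum_ip_i\le Wn\Big\},\qquad M=4\beta J .$$
A spin configuration is described by the indicator vector $\eta\in\{0,1\}^N$ of its flipped spins. An update leaves spin $i$ flipped with probability
$$\pi_i(\eta)=\frac{r_ie^{g_i}}{1-r_i+r_ie^{g_i}},\qquad g=M\eta .\tag{5}$$

We truncate at powers of $\delta=T^{1/60}$. Put
$$E=\{i:r_i>\delta^{10}\},\qquad q_i=r_i\mathbf 1_{i\notin E},\qquad s_*=n\delta^{-7},\qquad\psi(g)=\min(e^g,1/\delta).$$
By (R1), $|E|\le\delta^{10}n$, $\sum_iq_i=nx+O(\delta^{10}n)$ and $|q|^2\le\delta^{30}n$.

**Lemma 1.** For almost all regular configurations the following hold.

(a) If $\delta n\le s\le s_*$ and $|S|\le s$, the submatrix $M_{SS}$ has operator norm at most $C\sqrt{Ls/n}$.

(b) If $y$ has at most $s_*$ nonzero entries, then
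$$\sum_iq_i(My)_i^2\le(2x+C\delta)|y|^2,\qquad|q\cdot My|\le C\delta\sqrt n\,|y| .$$

(c) For every $p\in\mathcal P$ and $j=1,2$,
$$\Big|\sum_iq_i\,\psi\big((Mp)_i\big)^j-nx\,e^{j^2|p|^2/n}\Big|\le C\delta n .$$

(d) If $\eta$ has $k=wn$ ones and $n\le k\le\rho_0N$, then $\sum_i\pi_i(\eta)\ge c_0nw^2$ when $w\le L^5$, and $\sum_i\pi_i(\eta)\ge c_0\sqrt{kN}$ when $w\ge L^5$.

The proof is in Appendix A. Part (a) is a standard bound, also used in Refs. [10,15]. In the rest of Secs. IV–VI we assume (a)–(d), and no further randomness of $J$ enters.

We need two consequences. First, let $\delta n\le s\le s_*/3$. Suppose that $|y|\le a$ and $|y|_1\le a\sqrt s$, and that $y'$ satisfies the same bounds with $a'$. Then
$$|y\cdot My'|\le Caa'\sqrt{Ls/n}.\tag{6}$$
Indeed, sort the entries of $y$ by size and cut them into blocks of length $\lceil s\rceil$. The norms of the blocks sum to at most $|y|+|y|_1/\sqrt s\le2a$. Do the same for $y'$, and apply (a) to each pair of blocks.

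Second, define the *hot sites* of $p\in\mathcal P$ by
$$H(p)=E\cup\{i:(Mp)_i>L/60\}.$$
Equation (6) with $s=Wn$ gives $\sum_{i\in S}(Mp)_i^2\le CLn$ whenever $|S|\le n$. Therefore
$$|H(p)|\le Cn/L .\tag{7}$$
Outside $H(p)$ we have $q_i=r_i$ and $\psi((Mp)_i)=e^{(Mp)_i}$. At every site $q_i\psi\le\delta^9$.

## V. TAP solutions: the minimum, the saddle and their merging

Let $v_i=p_i(1-p_i)$ and $\omega=n^{-1}\sum_iv_i$. With $Q=N^{-1}\sum_im_i^2$, we have exactly $\omega=2\beta\chi$. Up to an additive constant, $\beta F_{\rm TAP}$ equals
$$G(p)=\sum_i\big[2\beta h_ip_i+p_i\ln p_i+(1-p_i)\ln(1-p_i)\big]-\tfrac12p\cdot Mp-\tfrac n2\omega^2 .\tag{8}$$
The last term is the Onsager term $-N\beta^2(1-Q)^2/4$. The *slice* $w$ is the set of $p\in(0,1)^N$ with $\sum_ip_i=wn$. A related reduction to one variable underlies the numerical work in Refs. [4,7].

**Theorem 1.** For almost all regular configurations the following hold.

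(i) On each slice $w\in[1/W,W]$, $G$ has exactly one stationary point $p(w)$, which is its minimum there. The function $f(w)=G(p(w))/n$ is smooth, and each of
$$|f'-U_x'|,\qquad|f''-U_x''|,\qquad|2\beta\chi-w|,\qquad n^{-1}|p(w)-(w/x)r|_1$$
is at most $\varepsilon$. The TAP solutions in $\mathcal P$ are exactly the points $p(w)$ with $f'(w)=0$.

(ii) If $x\ge1/e+\varepsilon$, there is no TAP solution in $\mathcal P$. If $x\le1/e-\varepsilon$, there are exactly two, a local minimum $p_-$ and a saddle $p_+$ of index one. They lie on slices within $\varepsilon$ of $w_\pm$, and
$$|G(p_+)-G(p_-)-n\Delta(x)|\le\varepsilon n .$$

(iii) There is $c_\varepsilon>0$, independent of $N$ and $T$, with the following property. At any TAP solution in $\mathcal P$, at most one eigenvalue of $\nabla^2G$ is below $c_\varepsilon$. If an eigenvalue lies in $(-c_\varepsilon,c_\varepsilon)$, then
$$|\chi-T/2|\le\varepsilon T,\qquad|x-1/e|\le\varepsilon .$$

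### A. Stationary points on a slice

At a stationary point on a slice, all the derivatives $\partial_iG$ equal one number $\nu$. With $g=Mp$ this reads
$$\ln\frac{p_i}{1-p_i}=-2\beta h_i+g_i+\mu-2\omega p_i,\qquad\mu=\nu+\omega .\tag{9}$$
TAP solutions have $\nu=0$, and hence $\mu\ge0$.

**Lemma 2.** Let $p\in\mathcal P$ lie on the slice $w$ and solve Eq. (9). Assume that $w\ge1/W$ or $\mu\ge0$. Then $xe^\mu=w+o(1)$ and $\omega=w+o(1)$. Moreover, with $H=H(p)$,
$$|H|\le C\delta n,\qquad p_i\le\delta\ \ (i\notin H),\qquad|p-(w/x)q|_1\le C\sqrt\delta\,n .\tag{10}$$

*Proof.* Suppose that $\mu\ge\mu_0$ for a constant $\mu_0$. For small $T$, Eq. (9) gives $p_i\ge\frac12e^{\mu_0-2W}q_i\psi(g_i)$ outside $H$. By (c) and Eq. (7), the sum of these terms exceeds $Wn$ if $\mu_0$ is large. Hence $\mu\le C$, and so
$$p_i=e^\mu q_i\psi(g_i)\big(1+O(\delta^9)\big)\le C\delta^9\qquad(i\notin H).$$
Summing gives $w\le Ce^\mu+C/L$. Thus $\mu\ge-C$ under either hypothesis.

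We now improve Eq. (7). Put $k=|H|$, so that $|p|^2\le k+C\delta^9n$. With $a=|p|^2/n$, part (c) gives
$$\sum_iq_i(\psi(g_i)-1)^2=nx(e^{4a}-2e^a+1)+O(\delta n)\le C(k+\delta n).$$
Write $p=e^\mu q+d+y$, with $d$ supported outside $H$ and $y$ supported on $H$. Then $|y_i|\le1$, and the last two displays give
$$\sum_{i\notin H}d_i^2/q_i\le C(k+\delta n).$$

Let $z$ be a unit vector supported on $H$. By (a) and Eq. (7), $\|M_{HH}\|\le C$. By (b) and the Cauchy-Schwarz inequality,
$$z\cdot g=e^\mu q\cdot Mz+d\cdot Mz+y\cdot Mz\le C\delta\sqrt n+C\sqrt{k+\delta n}+C\sqrt k .$$
Hence $\sum_{i\in H}g_i^2\le C(k+\delta n)$. The left side is at least $(k-|E|)(L/60)^2$. Since $L\to\infty$, it follows that $k\le C\delta n$.

Cauchy-Schwarz now gives $|d|_1+|y|_1\le C\sqrt\delta\,n$. Summing the coordinates of $p$ yields $xe^\mu=w+O(\sqrt\delta)$, and Eq. (10) follows. Finally, $\omega=w-|p|^2/n=w+O(\delta)$. ∎

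### B. The free energy Hessian

Differentiating Eq. (8) twice gives
$$\nabla^2G=\operatorname{diag}\big(v_i^{-1}+2\omega\big)-M-n^{-1}(1-2p)(1-2p)^{\mathsf T}.$$
Let $p$ lie on a slice $w\in[1/W,W]$ and satisfy Eq. (10) for some set $H$. Let $V=\operatorname{diag}(v_i\mathbf 1_{i\notin H})$, and let $\hat e$ be the unit vector proportional to $(\sqrt{v_i}\,\mathbf 1_{i\notin H})$. Decompose a vector $d$ as
$$d=y+V^{1/2}(\alpha\hat e+u),$$
where $y$ is supported on $H$, $u$ is supported outside $H$, and $u\perp\hat e$. Put $\|d\|_*^2=\alpha^2+|u|^2+|y|^2$, which is at least $|d|^2$.

**Lemma 3.** We have $n^{-1/2}\sum_id_i=\alpha\sqrt w+o(\|d\|_*)$ and
$$d\cdot\nabla^2G\,d\ge(1-w)\alpha^2+c\,(|u|^2+|y|^2)-o(\|d\|_*^2).\tag{11}$$
If $u=y=0$, the left side of Eq. (11) equals $(1-w+o(1))\alpha^2$.

*Proof.* By Eq. (10), $\omega$ and $n^{-1}\operatorname{Tr}V$ both equal $w+o(1)$. Also $|y|_1\le C\sqrt{\delta n}\,|y|$ and $p\cdot d=o(\sqrt n\,\|d\|_*)$. This proves the first claim, and shows that the rank-one term contributes $-w\alpha^2+o(\|d\|_*^2)$.

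The diagonal term contributes at least $\alpha^2+|u|^2+(4+2\omega)|y|^2$. When $u=y=0$ it contributes $(1+o(1))\alpha^2$.

It remains to bound $d\cdot Md$. By (a), $\|M_{HH}\|\le C\sqrt{\delta L}$. Equation (6) with $a=a'=\sqrt\delta$ and $s=Wn/\delta$ gives $\|V^{1/2}MV^{1/2}\|\le C\sqrt{\delta L}$. Both bounds are $o(1)$.

For the cross term, let $b_i=|V_{ii}-(w/x)q_i|$. Then $b_i\le\delta$ and $\sum_ib_i\le C\sqrt\delta\,n$. Apply Eq. (6), with $s=Cn/\sqrt\delta$, to $y$ and to $(\sqrt{b_i}\,z_i)$ for an arbitrary unit vector $z$. This gives
$$\sum_ib_i(My)_i^2\le CL\sqrt\delta\,|y|^2 .$$
Together with (b), it yields
$$|V^{1/2}My|^2\le(2w+o(1))|y|^2,\qquad\hat e\cdot V^{1/2}My=o(|y|).$$
Hence $|d\cdot Md|\le2\sqrt{2w}\,|u||y|+o(\|d\|_*^2)$. Equation (11) follows from
$$|u|^2-2\sqrt{2w}\,|u||y|+(4+2w)|y|^2=\big(|u|-\sqrt{2w}\,|y|\big)^2+4|y|^2 .\qquad∎$$

### C. Proof of Theorem 1

The entropy has infinite slope at the boundary of the cube, so $G$ attains its minimum on each slice.

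Suppose that a slice carried two stationary points $p$ and $p'$. By Lemma 2, the segment joining them satisfies Eq. (10) with $H=H(p)\cup H(p')$. If $\sum_id_i=0$, Lemma 3 gives $\alpha=o(\|d\|_*)$, and so
$$d\cdot\nabla^2G\,d\ge c\|d\|_*^2 .\tag{12}$$
Thus $G$ is strictly convex on the segment, which is a contradiction. By Eq. (12) and the implicit function theorem, $p(w)$ is smooth.

Lemma 2 gives $f'(w)=\nu=\mu-\omega=U_x'(w)+o(1)$. It also gives the claims on $\chi$ and $p(w)$, because $|r-q|_1\le|E|$.

The vector $\nabla^2G\,p'(w)$ has equal coordinates, and $\sum_ip_i'(w)=n$. Therefore
$$f''(w)=\min\Big\{d\cdot\nabla^2G\,d:\sum_id_i=\sqrt n\Big\}.$$
The constraint gives $\alpha=w^{-1/2}+o(1+|u|+|y|)$. By Lemma 3 the minimum is $(1-w)/w+o(1)=U_x''(w)+o(1)$.

A TAP solution in $\mathcal P$ has $\mu\ge0$, so Lemma 2 gives $w\ge x-o(1)>1/W$. It is therefore one of the points $p(w)$. This proves (i).

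By Eq. (12), the second lowest eigenvalue of the Hessian is at least $c$. If $|w-1|\ge\varepsilon/2$, Lemma 3 shows that the lowest eigenvalue has the sign of $1-w$ and modulus at least $c_\varepsilon$. Every TAP solution satisfies $x=we^{-w}+o(1)$ and $2\beta\chi=w+o(1)$. This proves (iii).

If $x\ge1/e+\varepsilon$, then $U_x'$ is negative and bounded away from zero. If $x\le1/e-\varepsilon$, it has exactly two zeros $w_\pm$. They lie inside $(1/W,W)$ and are uniformly nondegenerate. Since $f'$ is $o(1)$-close to $U_x'$ in $C^1$, the same statements hold for $f'$. Integrating $f'$ between its zeros proves (ii). ∎

Since $p_+$ minimizes $G$ on its slice, every path from $p_-$ out of $\mathcal P$ reaches the level $G(p_+)$. The path $p(w)$ goes no higher. Thus $p_+$ is the lowest exit from the state.

## VI. Glauber dynamics: ignition and activated escape

Start the dynamics at $\sigma$. Let $k(t)$ be the Hamming distance from $\sigma$, and let $\tau_\rho$ be the first time at which $k(t)\ge\rho N$. The distance $\rho N$ is macroscopic, and $\rho$ does not shrink with $T$.

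**Theorem 2.** Fix $\rho\in(0,\rho_0]$. For almost all regular configurations, the following hold with probability at least $1-\varepsilon$ over the dynamics.

(i) Let $w(t)$ solve Eq. (2) with $w(0)=0$. Then $|k(t)/n-w(t)|\le\varepsilon$ for as long as $t\le W$ and $w(t)\le W-1$.

(ii) If $x\ge1/e+\varepsilon$, then
$$t_*(x)-\varepsilon\le\tau_\rho\le t_*(x)+\varepsilon+C_0\sqrt\rho .$$

(iii) For every $x$,
$$\big|n^{-1}\ln\tau_\rho-\Delta(x)\big|\le\varepsilon .$$

### A. Closure of the rates

Enlarging $W$ only strengthens the theorem, so we take $W$ large in terms of $X$ and $\varepsilon$. In the configuration $\eta$, the distance $k=wn$ increases and decreases at the rates
$$B(\eta)=\sum_{i:\eta_i=0}\pi_i(\eta),\qquad D(\eta)=\sum_{i:\eta_i=1}(1-\pi_i(\eta))\le k .$$

Let $\eta\in\mathcal P$. Outside $H(\eta)$, Eq. (5) gives $\pi_i=q_i\psi(g_i)(1+O(\delta^9))\le2\delta^9$. On $H(\eta)$ we use $\pi_i\le1$ and Eq. (7). Since $|\eta|^2=k$, part (c) of Lemma 1 yields
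$$|B(\eta)/n-xe^w|\le\zeta,\qquad|D(\eta)/n-w|\le\zeta,\qquad\zeta=C/L .\tag{13}$$
This holds for every $\eta\in\mathcal P$, however the dynamics has reached it.

For $Wn<k\le\rho_0N$, let $\Gamma(k)$ be the lower bound in Lemma 1(d). For large $W$ and small $\rho_0$ we have $\Gamma(k)\ge4k$. Hence
$$B(\eta)\ge\Gamma(k)-k\ge3k,\qquad(\Gamma(k)-k)-k\ge\Gamma(k)/2 .\tag{14}$$

We now compare $k(t)$ with two birth-and-death chains. Their escape times are handled as in the Curie-Weiss model [17].

- The *slow chain* has downward rate $k$. Its upward rate is $n(xe^w-\zeta)$ for $w\le W$, and $\Gamma(k)-k$ beyond.
- The *fast chain* has upward rate $n(xe^w+\zeta)$ and downward rate $n(w-\zeta)_+$. It is stopped at $w=W$.

Use common clocks whenever two of the processes are at the same level. Then $k(t)$ stays above the slow chain up to time $\tau_\rho$, and below the fast chain until the latter is stopped.

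### B. Ignition

We use Kurtz's law of large numbers [16]. A chain whose rates are $n$ times Lipschitz functions of $k/n$ converges, uniformly on bounded time intervals, to the solution of its mean drift equation. As $N\to\infty$, both comparison chains therefore follow Eq. (2) up to an error $\zeta$ in the drift. Gronwall's inequality gives (i). For large $W$, this also gives the lower bound in (ii).

If $x\ge1/e+\varepsilon$, the slow chain has positive drift up to $\rho N$. Its upward rate has two discontinuities. Replacing that rate by a Lipschitz minorant changes the limiting travel time by as little as we wish. By Eq. (14), this time is at most
$$\int_0^W\frac{dw}{xe^w-w-\zeta}+\int_W^\infty\frac{2\,dw}{c_0w^2}+\int_0^\rho\frac{2\,d\rho'}{c_0\sqrt{\rho'}}\le t_*(x)+o(1)+\frac2{c_0W}+\frac{4\sqrt\rho}{c_0}.$$
This proves (ii).

### C. Activated escape

For a chain with upward rates $b_k$ and downward rates $d_k$, the mean time to pass from $k$ to $k+1$ is
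$$\sum_{j\le k}\frac1{b_j}\prod_{l=j+1}^k\frac{d_l}{b_l}.$$
For the slow chain, $\ln(d_l/b_l)=U_x'(l/n)+o(1)$ when $l\le Wn$, and $d_l/b_l<1$ beyond. The largest increase of $U_x$ over an interval is $\Delta(x)$. Hence
$$\mathbb E\,\tau_\rho\le N^2e^{n(\Delta(x)+o(1))},$$
and Markov's inequality gives the upper bound in (iii).

The total jump rate is at most $N$, so $\tau_\rho\ge\rho/2$ with probability tending to one. This gives the lower bound when $\Delta(x)\le\varepsilon/2$.

Otherwise, start the fast chain at $k_-=\lceil w_-n\rceil$ and forbid steps below $k_-$. It still dominates $k(t)$. By the gambler's ruin formula, an excursion from $k_-$ reaches $k_+=\lfloor w_+n\rfloor$ with probability at most
$$\prod_{k_-<l<k_+}\frac{b_l}{d_l}=e^{-n(\Delta(x)+o(1))}.$$
Excursions begin at rate at most $N$, and $k_+<\rho N$ for small $T$. The probability that $\tau_\rho\le e^{n(\Delta(x)-\varepsilon)}$ is therefore at most $Ne^{-n(\varepsilon-o(1))}$. This completes the proof of Theorem 2. ∎

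## VII. Typical samples and the melting temperature

So far we have conditioned on the fields of one configuration. We now show that the theorems describe configurations that occur in a typical sample.

Let $\xi$ be a standard Gaussian and $\lambda=\mathbb E|\xi|=\sqrt{2/\pi}$. Let $\mu_u$ be the law of $u+|\xi|$, which has a gap $u$. Let $\mathcal C_\alpha$ be the set of configurations whose empirical field distribution is within quadratic Wasserstein distance $\alpha$ of $\mu_u$. Its members may have a small fraction of fields below $u$.

**Theorem 3.** Let $x_0\in[2/X,X/2]$ and $u=\frac T2\ln(4\lambda\beta/x_0)$. For all sufficiently small $T$, uniformly in $x_0$, there is $\alpha>0$ such that the following hold with probability tending to one as $N\to\infty$.

(i) $\mathcal C_\alpha$ has at least $e^{N/7}$ members.

(ii) Every member is regular and has $|x-x_0|\le\varepsilon$.

(iii) All but a fraction $e^{-Tn/2}$ of the members satisfy the conclusions of Theorems 1 and 2.

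The proof uses the following count, which is established in Appendix B. Put $\Sigma(u)=(\lambda^2-2\lambda u-u^2)/4$.

**Lemma 4.** For all sufficiently small $u>0$,
$$\lim_{\alpha\to0}\limsup_{N\to\infty}N^{-1}\ln\mathbb E|\mathcal C_\alpha|\le\Sigma(u).$$
Moreover, for any $\alpha,\gamma>0$, we have $|\mathcal C_\alpha|\ge e^{N(\Sigma(u)-\gamma)}$ with probability tending to one.

*Proof of Theorem 3.* Part (i) follows from $\Sigma(0)=1/(2\pi)>1/7$.

The density of $|\xi|$ at the origin is $\lambda$. With $r(h)=(1+e^{2\beta h})^{-1}$, this gives
$$8\beta^2\!\int r\,d\mu_u=4\lambda\beta e^{-2\beta u}(1+o(1))=x_0+o(1),\qquad8\beta^2\!\int r^2\,d\mu_u=O(T).$$
Also $\mu_u([0,t])\ge t/2$ for $TL^2\le t\le1/10$. So $\mu_u$ satisfies (R1)–(R3) with strict inequalities. At fixed $T$ these persist under small Wasserstein perturbations, which proves (ii).

By Lemma 1, the expected number of exceptional members is at most $e^{-Tn}\mathbb E|\mathcal C_\alpha|$. Since $Tn=NT^3/8$, we can choose $\alpha$ and $\gamma$ small enough that Markov's inequality and Lemma 4 give (iii). ∎

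We can also fix a small gap $u$ and vary the temperature. Let $T_m(u)$ be the small root of
$$\frac{4\lambda}{T_m}\,e^{-2u/T_m}=\frac1e,\qquad\text{so that}\quad T_m\sim\frac{2u}{\ln(1/u)}\quad(u\to0).\tag{15}$$
At $T=T_m\,(1+b/\ln(1/u))$, the parameter $x_0$ tends to $e^{b-1}$ as $u\to0$. Thus, for fixed $b\ne0$ and small $u$, almost all members of $\mathcal C_\alpha$ have an exponentially long lifetime if $b<0$, and a bounded lifetime if $b>0$.

## VIII. Discussion and open questions

### A. The soft mode and the dynamics

Theorem 1(iii) explains why the susceptibility found in Ref. [1] does not depend on the energy. Around almost all regular configurations, a TAP solution can have a soft mode only at $\chi\approx T/2$, whatever the rest of the field distribution may be.

The path from the minimum to the saddle is $p(w)\approx(w/x)r$. It multiplies all excitation probabilities by a common factor, and so it requires no concerted move. Independent single flips drive the system along it, and the point of no return lies at only $w_+NT^2/8$ flipped spins.

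Near the threshold, the lifetime of a state therefore measures its distance from marginality. At $x=1/e+o(1)$ it is $e^{o(NT^2)}$. Slightly below, the barrier behaves as $n(w_+-w_-)^3/12$, in line with the cubic law noted in Ref. [6]. Slightly above, the system waits for a time close to $t_*(x)$ and then travels a macroscopic distance $\rho N$ in a further time $O(\sqrt\rho)$.

### B. What remains open

Our errors vanish as $T\to0$. We do not prove that the TAP barrier gives the exact lifetime exponent at a fixed positive temperature. Nor do we resolve the window around $x=1/e$, where subexponential lifetimes may occur.

Our ensemble is defined by the fields of a spin configuration, whereas Ref. [1] weights TAP solutions uniformly. We do not prove that the two ensembles are equivalent. Theorem 3 treats one explicit family of field distributions. Its last step applies to any regular family whose quenched and annealed entropies agree.

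Finally, states with a linear pseudogap, such as the equilibrium states, are not regular. Their lifetimes need a different argument.

## IX. Conclusion

At low temperature, one number $x$ controls both the TAP landscape and the Glauber dynamics around almost all regular configurations of the SK model. The merging of minimum and saddle, the value $\chi=T/2$, and the change from an exponential to a finite lifetime all occur at $x=1/e$. For these configurations, a marginal state is a state at its melting point.

## Appendix A: Proof of Lemma 1

### 1. The conditional law

Given $h$, we have $J=\bar J+\tilde J$. For $i\ne j$,
$$\bar J_{ij}=a_i+a_j,\qquad a_i=\frac1{N-2}\Big(h_i-\frac{\sum_lh_l}{2N-2}\Big).$$
The vector $(\tilde J_{ij})_{i<j}$ is $N^{-1/2}$ times an orthogonal projection of a standard Gaussian vector. Write $M=\bar M+\tilde M$ accordingly. All probabilities in this appendix are conditional on $h$.

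Note that $16\beta^2/N=2/n$. If a function $Y$ of $M$ is $\Lambda$-Lipschitz in the operator norm, Gaussian concentration gives
$$\mathbb P(|Y-\mathbb EY|>t)\le2\exp\big(-nt^2/8\Lambda^2\big).\tag{A1}$$

Before conditioning, the covariance matrix of $h$ is at least $(N-2)/N$ times the identity. The covariances of $(Jy)_i$ with the $h_j$ have squared sum at most $(|y|_1^2+|y|^2)/N^2$. Therefore
$$\operatorname{Var}(My)_i=\frac2n\big(|y|^2-y_i^2-\vartheta_i\big),\qquad0\le\vartheta_i\le\frac{|y|_1^2+|y|^2}{N-2}.\tag{A2}$$

Put $\ell_i=|h_i|+1$. By (R2), $|\bar J_{ij}|\le C_0(\ell_i+\ell_j)/N$. If $y$ has at most $s_*$ nonzero entries, (R2) also gives
$$|y|_1\le\sum_j\ell_j|y_j|\le\big(2\sqrt{\beta s_*}+\sqrt{XNT}\big)|y|\le C_0\delta^{10}\sqrt N\,|y| .$$
Hence $|(\bar My)_i|\le C_0\delta^{10}\ell_i|y|/\sqrt n$. Sites with $q_i>0$ have $h_i>0$, so $q_ih_i^2\le q_i+e^{-2\beta}$. Thus $\sum_iq_i\ell_i^2\le C_0n$. For such $y$, and for $|S|\le s_*$, we conclude that
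$$\sum_iq_i(\bar My)_i^2\le C_0\delta^{20}|y|^2,\qquad\|\bar M_{SS}\|\le C_0\delta^{10}\sqrt{|S|/n}.\tag{A3}$$

### 2. Parts (a) and (b)

By Eq. (A3) and Cauchy-Schwarz, it suffices to treat $\tilde M$. For $\delta n\le s\le s_*$, there are at most $e^{CsL}$ supports of size $s$. The unit sphere of each has a $\delta$-net with at most $e^{CsL}$ points.

For a unit vector $y$, the form $y\cdot\tilde My$ is centered and has $\Lambda=1$. Take $t=C\sqrt{Ls/n}$ in Eq. (A1), with $C$ large, and sum over the nets and over $s$. This proves (a), with failure probability at most $Ne^{-\delta nL}$.

For a unit vector $y$, the function $(\sum_iq_i(\tilde My)_i^2)^{1/2}$ has mean at most $\sqrt{2x}$ and has $\Lambda\le\delta^5$. A deviation $\delta$ has probability at most $2e^{-n\delta^{-8}/8}$. The centered variable $q\cdot\tilde My$ has $\Lambda\le\delta^{15}\sqrt n$, so a deviation $\delta\sqrt n$ has probability at most $2e^{-n\delta^{-28}/8}$.

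Both bounds beat the total size $e^{Cn\delta^{-7}L}$ of the nets. Both quantities are seminorms in $y$, after taking the absolute value of the second. Passing from a net to its sphere therefore costs a factor $(1-\delta)^{-1}$. This proves (b).

### 3. Part (c)

Round each entry of $p$ down to a multiple of $\delta^6$, and call the result $y$. It has at most $s_*$ nonzero entries, and there are at most $e^{Cs_*L}$ possible vectors $y$.

The vector $\delta^{-6}(p-y)$ lies in $[0,1]^N$ and has sum at most $Wn\delta^{-6}$. It is therefore an average of indicator vectors with at most $\lceil Wn\delta^{-6}\rceil$ ones. By (b) and convexity,
$$\sum_iq_i(M(p-y))_i^2\le C\delta^6n .$$
The function $\psi^j$ is $2\delta^{-2}$-Lipschitz. So replacing $p$ by $y$ changes the sum in (c) by $O(\delta n)$. It changes $|p|^2/n$ by $O(\delta^6)$.

For fixed $y$, the sum has $\Lambda\le2\delta^{-2}|q||y|\le C\delta^{13}n$. A deviation $\delta n$ has probability at most $2e^{-cn\delta^{-24}}$, which beats the number of vectors $y$.

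It remains to compute the mean. By Eq. (A3), dropping $\bar M$ costs $O(\delta^8n)$. By Eq. (A2), $g=(\tilde My)_i$ is a centered Gaussian of variance $2|y|^2/n+O(T^2)$. Replacing $\psi(g)^j$ by $e^{jg}$ changes the expectation by at most $\delta^j\,\mathbb Ee^{2jg}=O(\delta)$. Since $\mathbb Ee^{jg}=e^{j^2|y|^2/n}+O(T^2)$, part (c) follows.

### 4. Part (d)

Let $\eta$ have $k=\rho N$ ones, with $n\le k\le N/4$, and let $|h_i|\le1$. By (R2) and Eq. (A2), the Gaussian variable $(J\eta)_i/\sqrt\rho$ has mean bounded in modulus by $C_0$ and variance in $[\frac12,1]$.

Choose a $1$-Lipschitz function $\varphi$ with $\mathbf 1_{[2,\infty)}\le\varphi\le\mathbf 1_{[1,\infty)}$. Let $\gamma_i\ge0$ be weights supported on $\{|h_i|\le1\}$. The sum $\sum_i\gamma_i\varphi((J\eta)_i/\sqrt\rho)$ has mean at least $c_0|\gamma|_1$ and has $\Lambda\le|\gamma|\sqrt{n/2}$. After decreasing $c_0$, Eq. (A1) gives
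$$\sum_i\gamma_i\mathbf 1\{(J\eta)_i\ge\sqrt\rho\}\ge c_0|\gamma|_1,\tag{A4}$$
except with probability $2\exp(-c_0|\gamma|_1^2/|\gamma|^2)$.

For $w\le L^5$, take $\gamma_i=q_i\mathbf 1_{h_i\le1}$. Then $|\gamma|_1\ge c_0n$ and $|\gamma|_1^2/|\gamma|^2\ge c_0n\delta^{-30}$. There are at most $e^{C_0nL^6}$ such $\eta$, so Eq. (A4) holds for all of them. Each site counted there has $g_i\ge\sqrt{2w}$, and hence
$$\pi_i\ge\tfrac12q_i\min\big(\delta^{-10},e^{\sqrt{2w}}\big)\ge c_0q_iw^2 .$$

For $w\ge L^5$ we have $\sqrt\rho\ge TL^2$. Take $\gamma_i=\mathbf 1\{0\le h_i\le\sqrt\rho\}$. If $\rho\le X^{-2}$, then (R3) gives $|\gamma|_1^2/|\gamma|^2=|\gamma|_1\ge N\sqrt\rho/X$. There are at most $e^{N\rho\ln(e/\rho)}$ choices of $\eta$, so the union bound succeeds for $\rho\le\rho_0$ with $\rho_0$ small. Each site counted has $h_i-2(J\eta)_i<0$, and hence $\pi_i\ge\frac12$.

This proves (d). For small $T$ and large $N$, the failure probabilities in this appendix sum to less than $e^{-Tn}$. ∎

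## Appendix B: Proof of Lemma 4

Second moments of this type appear in Refs. [3,11,12], where the optimization over the overlap relies on computation. For the law $\mu_u$ it can be done by hand. In this appendix $o(\cdot)$ refers to $N\to\infty$.

Add independent diagonal entries $J_{ii}$ of variance $2/N$. With probability tending to one, this changes all fields by $o(1)$. It therefore suffices to treat the modified model.

### 1. First moment

The vector $h$ now has covariance $I+\mathbf 1\mathbf 1^{\mathsf T}/N$. Its density relative to independent standard Gaussians is $2^{-1/2}\exp[(\sum_ih_i)^2/4N]$.

The law $\mu_u$ has mean $u+\lambda$, and its entropy relative to the standard Gaussian is $\ln2+\lambda u+u^2/2$. We have
$$\ln2+\tfrac14(u+\lambda)^2-\big(\ln2+\lambda u+\tfrac12u^2\big)=\Sigma(u).$$
Sanov's theorem and lower semicontinuity of relative entropy give the first claim.

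Let $Z$ count the members of $\mathcal C_{\alpha/2}$ for which all $h_i\ge u$ and $\sum_ih_i$ lies in a given interval of length $1/N$. Change the measure to $\mu_u^{\otimes N}$, and apply the law of large numbers and the pigeonhole principle. This shows that the interval can be placed at $N(u+\lambda)+o(N)$ so that $\mathbb EZ\ge e^{N\Sigma(u)-o(N)}$.

### 2. Second moment

Take two configurations with overlap $R$, and gauge the first to $(1,\dots,1)$. They agree on a block of $N_+$ sites and disagree on a block of $N_-$ sites, where $N_\pm=N(1\pm R)/2$. Their fields are $Y_i+Y_i'$ and $Y_i-Y_i'$. Here $Y_i$ comes from the block containing $i$, and $Y_i'$ from the other block. The families $Y$ and $Y'$ are independent.

On each block, $Y_i=a_\pm+\sqrt{N_\pm/N}\,\xi_i$. The variables $a_\pm$ and $\xi_i$ are independent centered Gaussians, with variances $1/N$ and $1$.

Within each block, the $Y_i'$ are independent with variance $N_\mp/N$. Their sums over the two blocks have a common value $S$. The two centered vectors and $S$ are independent.

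If both configurations are counted by $Z$, then
$$Y_i-|Y_i'|\ge u\ \text{ for all }i,\qquad\sum_iY_i=N(u+\lambda)+o(N),\qquad|S|\le1/N .$$
Replace $S$ in the two blocks by two fresh independent copies. Both have modulus at most $1/N$ with probability at least $cN^{-3}$. At the cost of a polynomial factor, and of replacing $u$ by $u-2/N$, we may thus take all the $Y_i'$ independent. The shift in $u$ does not affect the limit, and we suppress it.

Put $\theta=(\lambda-u)/2$, and bound the indicator of the constraint on $\sum_iY_i$ by
$$\exp\Big[2\theta\lambda N+o(N)-2\theta\sum_i(Y_i-u)\Big].$$
Let $\Phi_R(z)$ be the probability that two standard Gaussians of correlation $R$ are both at most $z$. Given $a_+$, a site of the first block contributes the factor
$$e^{-2\theta z-\theta^2(1+R)}\,\Phi_R(z),\qquad z=a_+-u-\theta(1+R).$$
The second block is the same with $R$ replaced by $-R$.

Since $\Phi_R$ is log-concave, the Gaussian integral over $a_+$ is at most $e^{N\mathcal G(R)}$, where
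$$\mathcal G(R)=\max_z\Big\{\frac{1+R}2\big[\ln\Phi_R(z)-2\theta z-\theta^2(1+R)\big]-\frac12\big(z+u+\theta(1+R)\big)^2\Big\},$$
and $\mathcal G(-1)=0$. Summing over pairs gives $\mathbb EZ^2\le\exp[N\max_R\Psi_u(R)+o(N)]$, with
$$\Psi_u(R)=2\ln2-\sum_\pm\frac{1\pm R}2\ln(1\pm R)+2\theta\lambda+\mathcal G(R)+\mathcal G(-R).$$
At $R=0$ the maximizer is $z=0$, and $\Psi_u(0)=2\Sigma(u)$.

### 3. The maximum is at zero overlap

By symmetry take $0\le R<1$, and put $s=\frac2\pi\arcsin R$. Then $\Phi_{\pm R}(0)=(1\pm s)/4$ and $\Phi_{\pm R}'(0)=\lambda/2$. Bound $\ln\Phi_{\pm R}$ by its tangent at $z=0$, and maximize the resulting quadratic. This gives
$$\Psi_u(R)-\Psi_u(0)\le-\sum_\pm\frac{1\pm R}2\ln\frac{1\pm R}{1\pm s}-2\theta^2R^2+\frac12\sum_\pm\Big(uR-\lambda s\,\frac{1\pm R}{1\pm s}\Big)^2 .$$
The first sum is a relative entropy and is nonnegative. Since $s\le R$, we obtain, with an absolute constant $C$,
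$$\Psi_u(R)-\Psi_u(0)\le\frac{\lambda^2}2\Big[\frac{s^2(1+R)^2}{(1+s)^2}+\frac{s^2(1-R)^2}{(1-s)^2}-R^2\Big]+C|u|R^2 .\tag{B1}$$

We use the inequality $R=\sin(\pi s/2)\ge(3s-s^3)/2$. The cubic is the Hermite interpolant of the sine at $0$ and, to first order, at $\pm1$. The remainder is $s(s^2-1)^2/120$ times a value of the fifth derivative, which is nonnegative on $[-1,1]$. This proves the inequality. It implies
$$R^2-\frac{s^2(1+R)^2}{(1+s)^2}\ge\frac{(R-s)(R+s)}{1+s}\ge\frac{s^2(1-s)(5-s^2)}4,$$
$$\frac{s^2(1-R)^2}{(1-s)^2}\le\frac{s^2(1-s)^2(2+s)^2}4=\frac{s^2(1-s)(4-3s^2-s^3)}4 .$$
So the bracket in Eq. (B1) is at most $-s^2(1-s)/4$. Since $s\ge2R/\pi$, we get $\Psi_u(R)\le\Psi_u(0)$ on any interval $[0,R_0]$ with $R_0<1$, provided $|u|$ is small.

At $R=1$ and $u=0$,
$$\mathcal G(1)=\max_z\big\{\ln\Phi_1(z)-2\lambda z-z^2/2\big\}-\lambda^2<-\ln2-\lambda^2/2 .$$
Here we used $\ln\Phi_1(z)<-\ln2+\lambda z$ for $z\ne0$. Hence $\Psi_0(1)<\lambda^2/2=\Psi_0(0)$. The function $\Psi_u(R)$ is upper semicontinuous in $(u,R)$; for the term $\mathcal G(-R)$ near $R=1$, use $\ln\Phi_{-R}\le0$. The strict inequality therefore persists for $R$ near $1$ and $u$ near $0$.

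Thus $\max_R\Psi_u(R)=2\Sigma(u)$ for all small $u$.

### 4. From small to high probability

By the Paley-Zygmund inequality, the event $|\mathcal C_{\alpha/2}|\ge e^{N\Sigma(u)-o(N)}$ has probability at least $e^{-o(N)}$. We upgrade this by concentration, an idea due to Frieze [18].

By Gaussian isoperimetry, with probability tending to one $J$ lies within Hilbert-Schmidt distance $o(1)$ of a matrix in that event. Such a perturbation moves the field vector of every configuration by $o(\sqrt N)$. Every member of $\mathcal C_{\alpha/2}$ for the perturbed matrix therefore belongs to $\mathcal C_\alpha$ for $J$. ∎
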